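# A short route to clustering risk bounds through a single resampling identity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Clémençon (J. Multivariate Anal. 124, 2014) bounds the excess risk of a partition that minimizes the within-cluster point scatter, and yields the rate $O_{\mathbb P}(1/\sqrt n)$. Existing proofs pass from a $U$-process to a Rademacher average through a chain of comparison inequalities. We replace this chain by one identity: after a suitable resampling, the centered $U$-process is exactly twice the conditional expectation of the Rademacher process. The theorem, with its constants, then follows from the bounded differences inequality. The same device gives the refined bound of that paper without any moment inequality for degenerate $U$-processes. The matching lower bound is obtained from two distributions on $K+1$ points.

**Keywords:** Cluster analysis; $U$-process; Rademacher average; Empirical risk minimization; Minimax lower bound.

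## 1. Introduction

A common way to score a clustering is to add up the dissimilarities between observations that share a cluster. Once normalized, this score is a $U$-statistic of degree two. Clémençon [3] built a statistical theory of clustering on this fact. His main result, Theorem 2 in [3], controls the excess risk of an empirical minimizer by a Rademacher average over $\lfloor n/2\rfloor$ disjoint pairs of observations. It is accompanied by a minimax lower bound and by a refinement based on the Hoeffding decomposition. For later work on the role of the number of clusters, see [10].

The proof in [3] follows [4]. It bounds a moment generating function by successive appeals to Hoeffding's block representation, symmetrization, randomization and bounded differences. The simplest variant known to us, used for metric learning by Cao, Guo and Ying [2], applies the bounded differences inequality directly to the $U$-process. The other steps are then carried out on expectations, but all of them are still needed.

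This paper shows that those other steps can be replaced by the computation of one conditional mean. Split the sample into pairs at random, and let a fair sign decide whether each pair is kept or redrawn. A kept pair has the empirical risk as its mean loss, and a redrawn pair has the true risk. The signed loss therefore has half their difference as its mean, and this is already the required link with the Rademacher average.

The ingredients have precedents. Random pairing is due to Hoeffding [8], and an independent copy of the sample is standard in symmetrization [6]. Letting a sign choose between a variable and its copy is a familiar step in decoupling, see [5]. The closest result is Lemma 4.1 of Wang and Mao [14], set in the framework of [12]. It writes the expected generalization error of an algorithm, for a loss depending on one observation, as a correlation between losses and signs. Our identity is a version for pairs that holds sample by sample, for all partitions at once, and so also takes care of the dependence between the terms of the $U$-statistic.

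Section 2 fixes the notation. Section 3 treats the lower bound, Section 4 the main theorem, and Section 5 its refinement. The three theorems are numbered as in [3]. The Appendix contains complete proofs, which rely on none of the cited results. The proof of the main theorem can be read independently of the other two.

## 2. Theoretical background

### 2.1. Setup and notation

The sample $\mathcal D_n=(X_1,\dots,X_n)$ consists of independent draws from a distribution $\mu$ on a measurable space $\mathcal X$ whose singletons are measurable. We write $(X'_1,\dots,X'_n)$ for a copy of the sample, $\epsilon=(\epsilon_1,\dots,\epsilon_n)$ for a vector of independent fair signs, and $\sigma$ for a uniform random permutation of $\{1,\dots,n\}$. These four objects are independent. We set $m=\lfloor n/2\rfloor$.

The symbol $\mathbb E[\,\cdot\mid\mathcal D_n]$ means integration over $(X',\epsilon,\sigma)$ with the sample held fixed, so it involves no exceptional null set. As is implicit in [3], the cells, suprema and minimizers that occur are assumed measurable.

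### 2.2. The clustering risk

A dissimilarity is a measurable symmetric function $D:\mathcal X^2\to[0,\infty)$ that vanishes exactly on the diagonal. For a cell $\mathcal C$ and a finite partition $\mathcal P$ of $\mathcal X$, put

$$
h_{\mathcal C}(x,x')=D(x,x')\,\mathbb I\{(x,x')\in\mathcal C^2\},\qquad h_{\mathcal P}=\sum_{\mathcal C\in\mathcal P}h_{\mathcal C}.
$$

The clustering risk and its empirical version are

$$
W(\mathcal P)=\mathbb E[h_{\mathcal P}(X_1,X'_1)],\qquad
\widehat W_n(\mathcal P)=\frac1{n(n-1)}\sum_{i\ne j}h_{\mathcal P}(X_i,X_j).
$$

Let $W_K^*$ be the infimum of $W$ over all partitions with $K$ cells. We add a subscript $\mu$ when the distribution varies.

Given a class $\Pi_K$ of partitions with $K$ cells, $\widehat{\mathcal P}_n$ denotes any minimizer of $\widehat W_n$ over $\Pi_K$. The notation $\sup_{\mathcal C}$ refers to all cells of all members of $\Pi_K$. The complexity of the class is measured by

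$$
\mathcal A_{K,n}=\sup_{\mathcal C}\Big|\frac1m\sum_{i=1}^m\epsilon_i\,h_{\mathcal C}(X_i,X_{i+m})\Big|. \tag{1}
$$

### 2.3. Bounded differences

Like the earlier proofs, ours uses McDiarmid's inequality [11]. Its standard proof is recalled in the Appendix.

**Lemma 1** (*Bounded differences*). *Let $f:\mathcal X^n\to\mathbb R$ be measurable, and suppose that changing one argument changes $f$ by at most $b$. For $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$
f(\mathcal D_n)\le\mathbb E[f(\mathcal D_n)]+b\sqrt{\frac{n\log(1/\delta)}2}.
$$

## 3. A two-point minimax lower bound

We begin with the result showing that the rate $1/\sqrt n$ cannot be improved.

**Theorem 1.** *Let $K\ge2$ and let $x_0,\dots,x_K$ be distinct points of $\mathcal X$. There is a constant $C>0$, depending only on the matrix $(D(x_i,x_j))$, such that for every $n\ge1$ and every partition $\mathcal P_n$ with $K$ cells chosen from the sample,*

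$$
\sup_\mu\ \mathbb E_\mu\big[W_\mu(\mathcal P_n)-W^*_{K,\mu}\big]\ge\frac C{\sqrt n}.
$$

*The supremum is over the distributions carried by $\{x_0,\dots,x_K\}$.*

With $K+1$ atoms and $K$ cells, two atoms must share a cell. We choose masses for which several pairs tie as the cheapest to merge, and then break the tie in two opposite directions. The proof ends with Le Cam's two-point method (see Chapter 2 in [13], and [9] for its use with $K$-means). By comparison, the argument in [3] averages over a family of distributions whose size is exponential in $K$, identifies the best rule for that family, and imports several estimates from [1].

**Remark 1** (*On the constant*). For $\mathcal X=[0,1]^d$ and $D(x,x')=\|x-x'\|_p$, take $x_j=(j/K,0,\dots,0)$. Then $C$ depends on $K$ alone, which gives Theorem 1 of [3]. For an arbitrary subset of the cube, the constant necessarily depends on the subset, because the risk is at most its diameter. We do not seek the best dependence on $K$.

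## 4. The main bound on the excess of clustering risk

The next statement contains Theorem 2 of [3], in which the second term of (2) carries an additional factor $K$. As in the proof given there, the probability refers to a fixed but arbitrary sample size.

**Theorem 2.** *Let $\Pi_K$ be a class of partitions with $K\ge1$ cells, and suppose that $D\le B$ on $\mathcal C^2$ for each of their cells $\mathcal C$. Let $n\ge2$ and $\delta\in(0,1)$. With probability at least $1-\delta$,*

$$
W(\widehat{\mathcal P}_n)-W_K^*\le4K\,\mathbb E[\mathcal A_{K,n}]+2B\sqrt{\frac{2\log(1/\delta)}n}+\Big(\inf_{\mathcal P\in\Pi_K}W(\mathcal P)-W_K^*\Big). \tag{2}
$$

*In particular, if $\mathbb E[\mathcal A_{K,n}]\le a/\sqrt n$, the first two terms add up to at most $cK/\sqrt n$, where $c=4a+2B\sqrt{2\log(1/\delta)}$.*

The proof rests on the resampled pairs

$$
Y_i=\begin{cases}(X_{\sigma(i)},X_{\sigma(i+m)})&\text{if }\epsilon_i=+1,\\[2pt](X'_i,X'_{i+m})&\text{if }\epsilon_i=-1,\end{cases}\qquad 1\le i\le m. \tag{3}
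$$

Unconditionally, these are independent pairs that carry no information about the signs, so they may be used in (1). Given the sample, they are correlated with the signs, and the correlation is precisely the quantity to be bounded:

$$
\widehat W_n(\mathcal P)-W(\mathcal P)=2\,\mathbb E\Big[\frac1m\sum_{i=1}^m\epsilon_i\,h_{\mathcal P}(Y_i)\ \Big|\ \mathcal D_n\Big]. \tag{4}
$$

**Remark 2** (*Comparison with the usual argument*). Write $\xi_i=h_{\mathcal P}(X_i,X_{i+m})$ and $\xi_i'=h_{\mathcal P}(X'_i,X'_{i+m})$, and let $\|\cdot\|$ be the supremum norm over $\Pi_K$. The route of [2] is

$$
\begin{aligned}
m\,\mathbb E\|\widehat W_n-W\|
&\le\mathbb E\Big\|\sum_i(\xi_i-W)\Big\| &&\text{(block representation and Jensen)}\\
&\le\mathbb E\Big\|\sum_i(\xi_i-\xi_i')\Big\| &&\text{(independent copy and Jensen)}\\
&=\mathbb E\Big\|\sum_i\epsilon_i(\xi_i-\xi_i')\Big\| &&\text{(invariance under swaps)}\\
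&\le2\,\mathbb E\Big\|\sum_i\epsilon_i\xi_i\Big\| &&\text{(splitting the sum).}
\end{aligned}
$$

In [3,4] the same chain is run inside an exponential. With (4), the three intermediate processes and the comparison lemmas that connect them disappear. It is enough to compute the mean of one term for one partition, and a supremum is taken only at the end. The concentration step is the same as in [2].

## 5. A tighter bound by the same device

Keeping or redrawing single observations, instead of pairs, gives the refined bound of [3]. For a cell $\mathcal C$, set $g_{\mathcal C}(x)=\mathbb E[h_{\mathcal C}(x,X_1)]$, $u_{\mathcal C}=\mathbb E[g_{\mathcal C}(X_1)]$ and

$$
h^{(2)}_{\mathcal C}(x,x')=h_{\mathcal C}(x,x')-g_{\mathcal C}(x)-g_{\mathcal C}(x')+u_{\mathcal C}.
$$

These are the components of the Hoeffding decomposition [7]. The corresponding complexity measures are

$$
\mathcal R_{K,n}=\sup_{\mathcal C}\Big|\frac1n\sum_{i=1}^n\epsilon_i\,g_{\mathcal C}(X_i)\Big|,\qquad
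Z_\epsilon=\sup_{\mathcal C}\Big|\sum_{i,j=1}^n\epsilon_i\epsilon_j\,h^{(2)}_{\mathcal C}(X_i,X_j)\Big|.
$$

**Theorem 3.** *Under the boundedness assumption of Theorem 2, for $n\ge2$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$
W(\widehat{\mathcal P}_n)-\inf_{\mathcal P\in\Pi_K}W(\mathcal P)\le4K\,\mathbb E[\mathcal R_{K,n}]+\frac{16K\,\mathbb E[Z_\epsilon]}{n^2}+2B\sqrt{\frac{2\log(1/\delta)}n}. \tag{5}
$$

**Remark 3** (*On the remainder term*). For $K\ge2$, the last term of (5) is at most $2BK\sqrt{\log(2/\delta)/n}$. For $K=1$, the left side vanishes. Hence (5) implies Theorem 3 of [3], with the universal constant there equal to $16$. Of the remainder $\kappa(n,\delta)$ in that theorem, only the term $\mathbb E[Z_\epsilon]$ is needed. The moment inequality for degenerate $U$-processes (Theorem 11 in [4]), on which the original proof depends, is not used.

## 6. Conclusion

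The $O_{\mathbb P}(1/\sqrt n)$ bound for empirical clustering risk minimization follows from identity (4) and one application of the bounded differences inequality. Its refinement follows in the same way, and its optimality in $n$ is already visible on $K+1$ points. The fast rates of [3] depend on variance estimates that Lemma 1 does not capture, and are not addressed here.

## Appendix. Technical proofs

**Proof of Lemma 1.** We may assume $b>0$. Suppose that $\xi$ takes its values in an interval of length $b$. The second derivative of $\lambda\mapsto\log\mathbb E[e^{\lambda\xi}]$ is the variance of a distribution on that interval, so it is at most $b^2/4$. Hence $\mathbb E[e^{\lambda\xi}]\le e^{\lambda\mathbb E\xi+\lambda^2b^2/8}$.

Apply this to one argument of $f$ at a time. Integrating out an argument preserves the hypothesis on the others, so $\mathbb E[e^{\lambda(f-\mathbb Ef)}]\le e^{n\lambda^2b^2/8}$. Markov's inequality with $\lambda=4t/(nb^2)$ gives $\mathbb P\{f>\mathbb Ef+t\}\le e^{-2t^2/(nb^2)}$ for $t>0$. $\square$

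**Proof of Theorem 1.** Write $d_{ij}=D(x_i,x_j)$. For masses $\nu_0,\dots,\nu_K$ on the given points, call $2d_{ij}\nu_i\nu_j$ the *cost* of the pair $\{i,j\}$, $i\ne j$. The risk of a partition is the total cost of the pairs it keeps together. Every partition with $K$ cells keeps at least one pair together. Conversely, any given pair can be the only one: make singletons of the other $K-1$ points, and let the rest of $\mathcal X$ be the last cell.

*Two distributions.* For $\tau\in(0,1)$, set $w_0=\tau$ and $w_j=s/d_{0j}$ for $j\ge1$, with $s$ chosen so that the total mass is one. All the pairs $\{0,j\}$ have the same cost $\gamma=2s\tau$. As $\tau\to0$, this cost tends to zero, while the other costs have positive limits. Fix $\tau$ so that the other costs are at least $2\gamma$.

Label the points so that $w_1\le w_2$; in particular, $w_1\le1/2$. Put $\eta=w_1/(2\sqrt n)$. Let $\mu_\pm$ give mass $w_1\pm\eta$ to $x_1$, mass $w_2\mp\eta$ to $x_2$, and mass $w_j$ to every other $x_j$.

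Averaging the cost of a pair over $\mu_+$ and $\mu_-$ returns its cost under $w$. The only exception is $\{1,2\}$, whose cost is multiplied by $1-\eta^2/(w_1w_2)\ge3/4$. Every pair thus has average cost at least $\gamma$, so $W_{\mu_+}(\mathcal P)+W_{\mu_-}(\mathcal P)\ge2\gamma$ for every partition $\mathcal P$ with $K$ cells.

On the other hand, $\{0,2\}$ costs at most $\gamma$ under $\mu_+$, and $\{0,1\}$ costs $\gamma-\gamma/(2\sqrt n)$ under $\mu_-$. The excess risks $\Lambda_\pm=W_{\mu_\pm}-W^*_{K,\mu_\pm}\ge0$ therefore satisfy

$$
\Lambda_+(\mathcal P)+\Lambda_-(\mathcal P)\ge\frac\gamma{2\sqrt n}. \tag{6}
$$

*Overlap of the two sample laws.* Since $\sqrt{w_j^2-\eta^2}\ge w_j-\eta^2/w_j$ for $j=1,2$,

$$
\rho:=\sum_{j=0}^K\sqrt{\mu_+(\{x_j\})\,\mu_-(\{x_j\})}\ge1-\frac{2\eta^2}{w_1}\ge1-\frac1{4n}.
$$

Let $p_\pm$ be the probability mass function of the sample under $\mu_\pm$. With sums taken over all possible samples, the Bernoulli and Cauchy–Schwarz inequalities give

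$$
\frac12\le\rho^{2n}=\Big(\sum\sqrt{p_+p_-}\Big)^2\le\sum\min(p_+,p_-)\sum\max(p_+,p_-)\le2\sum\min(p_+,p_-).
$$

Together with (6), this yields

$$
\mathbb E_{\mu_+}[\Lambda_+(\mathcal P_n)]+\mathbb E_{\mu_-}[\Lambda_-(\mathcal P_n)]\ge\frac\gamma{2\sqrt n}\sum\min(p_+,p_-)\ge\frac\gamma{8\sqrt n}.
$$

The theorem follows with $C=\gamma/16$. $\square$

**Proof of Theorem 2.** Let $\Delta=\sup_{\mathcal P\in\Pi_K}|\widehat W_n(\mathcal P)-W(\mathcal P)|$, and define the $Y_i$ by (3).

*The mean of $\Delta$.* For each fixed value of $(\sigma,\epsilon)$, the entries of $Y_1,\dots,Y_m$ are $2m$ different terms of an i.i.d. sequence. They are therefore i.i.d. with law $\mu$ and independent of $\epsilon$. Hence $\mathcal A'=\sup_{\mathcal C}|m^{-1}\sum_{i\le m}\epsilon_ih_{\mathcal C}(Y_i)|$ has the same law as $\mathcal A_{K,n}$.

Now fix the sample instead. If $\epsilon_i=+1$, then $Y_i=(X_j,X_k)$ for a uniformly chosen pair of indices $j\ne k$. If $\epsilon_i=-1$, then $Y_i$ has law $\mu\otimes\mu$. Thus

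$$
\mathbb E[\epsilon_i\,h_{\mathcal P}(Y_i)\mid\mathcal D_n]=\tfrac12\widehat W_n(\mathcal P)-\tfrac12W(\mathcal P),
$$

and averaging over $i$ proves (4). Since $\mathcal P$ has $K$ cells, the average inside (4) is at most $K\mathcal A'$ in absolute value. So $\Delta\le2K\,\mathbb E[\mathcal A'\mid\mathcal D_n]$, and $\mathbb E[\Delta]\le2K\,\mathbb E[\mathcal A_{K,n}]$.

*The tail of $\Delta$.* Cells are disjoint, so $0\le h_{\mathcal P}\le B$. Each observation occurs in a fraction $2/n$ of the pairs, so changing it changes $\Delta$ by at most $2B/n$. By Lemma 1, with probability at least $1-\delta$,

$$
\Delta\le2K\,\mathbb E[\mathcal A_{K,n}]+B\sqrt{\frac{2\log(1/\delta)}n}.
$$

Finally, $W(\widehat{\mathcal P}_n)\le\widehat W_n(\widehat{\mathcal P}_n)+\Delta\le\widehat W_n(\mathcal P)+\Delta\le W(\mathcal P)+2\Delta$ for every $\mathcal P\in\Pi_K$. This gives (2), and the last assertion follows because $K\ge1$. $\square$

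**Proof of Theorem 3.** Keep $\Delta$ as above. Let $V_i=X_i$ if $\epsilon_i=+1$, and $V_i=X_i'$ otherwise. The $V_i$ are i.i.d. with law $\mu$ and independent of $\epsilon$. The kernel $h^{(2)}_{\mathcal C}$ integrates to zero in each argument, so for $i\ne j$,

$$
\mathbb E[\epsilon_i\,g_{\mathcal C}(V_i)\mid\mathcal D_n]=\tfrac12\big(g_{\mathcal C}(X_i)-u_{\mathcal C}\big),\qquad
\mathbb E[\epsilon_i\epsilon_j\,h^{(2)}_{\mathcal C}(V_i,V_j)\mid\mathcal D_n]=\tfrac14h^{(2)}_{\mathcal C}(X_i,X_j).
$$

By definition, $h_{\mathcal C}(x,x')-u_{\mathcal C}=(g_{\mathcal C}(x)-u_{\mathcal C})+(g_{\mathcal C}(x')-u_{\mathcal C})+h^{(2)}_{\mathcal C}(x,x')$. Averaging over the pairs and summing over the cells gives the analogue of (4):

$$
\widehat W_n(\mathcal P)-W(\mathcal P)=4\sum_{\mathcal C\in\mathcal P}\mathbb E\Big[\frac1n\sum_i\epsilon_i\,g_{\mathcal C}(V_i)+\frac1{n(n-1)}\sum_{i\ne j}\epsilon_i\epsilon_j\,h^{(2)}_{\mathcal C}(V_i,V_j)\ \Big|\ \mathcal D_n\Big].
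$$

The sum over $i\ne j$ equals the sum over all $i,j$ minus the conditional mean of the latter given $V_1,\dots,V_n$. The supremum over $\mathcal C$ of its absolute value therefore has expectation at most $2\,\mathbb E[Z_\epsilon]$. As $n(n-1)\ge n^2/2$,

$$
\mathbb E[\Delta]\le4K\,\mathbb E[\mathcal R_{K,n}]+\frac{16K\,\mathbb E[Z_\epsilon]}{n^2}. \tag{7}
$$

Now put $G=W-\widehat W_n$, fix $\mathcal Q\in\Pi_K$, and observe that

$$
W(\widehat{\mathcal P}_n)-W(\mathcal Q)\le\sup_{\mathcal P\in\Pi_K}G(\mathcal P)-G(\mathcal Q).
$$

The right side has mean at most $\mathbb E[\Delta]$, because $\mathbb E[G(\mathcal Q)]=0$. It changes by at most $4B/n$ when one observation changes. By Lemma 1, the event

$$
W(\widehat{\mathcal P}_n)>W(\mathcal Q)+\mathbb E[\Delta]+2B\sqrt{2\log(1/\delta)/n}
$$

has probability at most $\delta$. Take a sequence of partitions $\mathcal Q$ whose risks are nonincreasing and tend to $\inf_{\Pi_K}W$. The corresponding events increase, so the same bound holds with the infimum in place of $W(\mathcal Q)$. Inserting (7) gives (5). $\square$
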